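\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hL}{\hat{\Lambda}}
\newcommand{\is}{i^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{\LARGE\bf Tight Worst-Case Memory Bounds for Remote Estimation of Stable and Marginally Stable Autoregressive Processes over a Positively Correlated Fading Channel}
\author{Claude}
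\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a sensor that reports a Gaussian autoregressive process with coefficient $|a|\le1$ to a linear estimator. The channel is a positively correlated Gilbert-Elliott channel, and the sensor learns its state only by transmitting. The cost is the discounted sum of squared error and transmission power. Dutta and Singh showed that an optimal scheduler compares its belief about the channel with an error-dependent threshold. Since the belief takes infinitely many values, they proposed truncation as a route to an approximation. We determine how much memory such an approximation needs, when the channel starts in steady state and the initial error $e$ satisfies $(1-a^2)e^2\le1$. We construct instances, with $a=1$ and a large initial error, on which every scheduler with $m$ memory states loses a factor $1+\Omega(1/m)$. This holds even if the scheduler randomizes and reads the error with infinite precision. Truncation at any fixed depth loses a constant factor on such instances. We then show that the lower bound is tight: a randomized scheduler with $O(1/\eps)$ states is always within a factor $1+\eps$ of optimal. The constant is absolute, so the memory does not depend on the coherence time of the channel, the price of power, or the discount factor.
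\end{abstract}

\begin{IEEEkeywords}
Remote estimation, Gilbert-Elliott channel, POMDP, finite-state controller, memory lower bound.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Literature Overview}
A battery-powered sensor that reports to a remote estimator has to decide which observations are worth sending. In the best understood models it needs almost no memory to do so. Over an ideal channel, it is optimal to compare the current estimation error with a threshold~\cite{LM,NBTV}. Over a Markovian channel whose state is known to the sensor, at once~\cite{Ren} or after one slot~\cite{CM}, threshold rules that use the known channel state are optimal.

The situation changes when the channel is seen only through acknowledgments. Dutta and Singh~\cite{DS} posed this problem as a partially observable Markov decision process (POMDP), and proved that an optimal policy has a threshold structure in the belief that the channel is good. The sequel~\cite{DSB} studies more general noise, the choice of the estimator, and the average cost. To compute the belief, the sensor must remember the outcome of its last attempt and the time since that attempt. This requires infinitely many states. The conclusion of~\cite{DS} asks for a good approximation to the optimal policy and suggests truncating the POMDP. Truncation is used for a related age-of-information problem in~\cite{YBS}.

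There is a general theory of finite-memory policies for POMDPs. The work~\cite{YB} gives conditions under which finite-state controllers are near-optimal for the average cost. Finite-window policies are analyzed in~\cite{KY,Kim}. The rates in~\cite{KY} are governed by the speed at which the filter forgets, and so deteriorate when the hidden chain mixes slowly. The recent work~\cite{KES} proves lower bounds for finite-state controllers, with matching designs for examples such as a noisy tracking problem. To our knowledge, no memory lower bound was known for the model of~\cite{DS}, and no upper bound that is uniform in the channel parameters.

In this model, memory is needed for measuring time. Aldous and Shepp~\cite{AS} proved that the absorption time of a continuous-time Markov chain with $m$ transient states has squared coefficient of variation at least $1/m$. This is the closest precursor of our lower bound, and we borrow its martingale viewpoint. It does not apply to a scheduler, which also observes the error. The error is a real-valued process that carries information about elapsed time, and the scheduler may use it to drive its memory.

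Our upper bound uses a randomized counter, an idea that goes back to Morris~\cite{Morris}. Leighton and Rivest~\cite{LR} found a $\Theta(1/m)$ law for estimating a probability with $m$ randomized states. Random clocks appear in optimal stopping in~\cite{Carr} and in control in~\cite{LC}, and unbiased rounding of beliefs underlies Lovejoy's bounds~\cite{Lovejoy}. The difficulty here is that our clock has errors of order $m^{-1/2}$, the transmission times are correlated with these errors, and the loss must nevertheless be of order $1/m$ for all parameters.

\subsection{Contributions}
We assume that $|a|\le1$, that the channel is positively correlated and starts in steady state, and that $(1-a^2)e(0)^2\le1$. Our contributions are as follows:
\begin{enumerate}
\item We construct instances, with $a=1$ and a large initial error, on which every $m$-state scheduler costs at least $1+\eta/m$ times the optimum, where $\eta>0$ is absolute (Theorem~\ref{thm:lower}). The main step extends the Aldous-Shepp bound, up to a constant, to automata that observe a Gaussian random walk.
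\item On these instances, truncating the belief loses a fixed factor unless the truncation depth is at least of the order of the coherence time. Hence no fixed depth gives a $1+\eps$ guarantee for all channels when $\eps$ is small.
\item We construct a randomized scheduler with at most $C/\eps$ states that costs at most $1+\eps$ times the optimum, where $C$ is absolute (Theorem~\ref{thm:upper}). Thus $\log_2(1/\eps)+O(1)$ bits of memory are sufficient, and in the worst case necessary.
\end{enumerate}

\section{Problem Formulation}
We use the model of~\cite{DS}. The source is $x(t+1)=ax(t)+w(t)$, with i.i.d. noise $w(t)\sim\mathcal N(0,1)$. The channel state $c(t)\in\{0,1\}$ is a Markov chain independent of the noise, with $p_{i1}:=\bP(c(t+1)=1\mid c(t)=i)$. The sensor chooses $u(t)=1$ to attempt a transmission and $u(t)=0$ to stay silent. It then observes $u(t)c(t)$. The estimation error, which the sensor knows, evolves as
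\[
e(t+1)=a\bigl(1-u(t)c(t)\bigr)e(t)+w(t).
\]
Let $\beta\in(0,1)$ and $\lambda\ge0$. If $e(0)=e$ and $\bP(c(0)=1)=b$, the cost of a policy $\phi$ and the optimal cost are
\[
V(e,b;\phi):=\bE_\phi\sum_{t\ge0}\beta^t\bigl(e(t)^2+\lambda u(t)\bigr),\qquad V(e,b):=\inf_\phi V(e,b;\phi).
\]
The infimum is over all history-dependent policies.

\begin{assumption}\label{as:1}
$|a|\le1$ and $0<p_{01}\le p_{11}$.
\end{assumption}

This implies both assumptions of~\cite{DS}. Put
\[
\rho:=p_{11}-p_{01},\qquad \kappa:=1-\rho,\qquad \pi:=p_{01}/\kappa .
\]
Then $1/\kappa$ is the coherence time of the channel, and $\pi$ is the stationary probability of its good state.

\begin{assumption}\label{as:2}
$\bP(c(0)=1)=\pi$ and $(1-a^2)e(0)^2\le1$.
\end{assumption}

For $|a|<1$, the initial error is thus within one stationary standard deviation of the source. For $|a|=1$ it is arbitrary.

\begin{definition}[Finite-state scheduler]
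An \emph{$m$-state scheduler} has a memory $s(t)\in\{1,\dots,m\}$. It draws $u(t)$ from a distribution that depends on $(e(t),s(t))$. It draws $s(t+1)$ from a distribution that depends on $s(t)$, $u(t)$, $u(t)c(t)$, $e(t)$ and $e(t+1)$. Both rules are Borel and time-invariant, and they may depend on the system parameters.
\end{definition}

We count only the states that change at run time, and not the size of the description of the rules.

\begin{definition}[Truncated scheduler]
An \emph{$(m,N)$-scheduler} is a finite-state scheduler, of any size, for which there is a set of at most $m$ states such that $N$ consecutive silent slots always leave the memory in this set.
\end{definition}

An $m$-state scheduler is an $(m,0)$-scheduler. A time-invariant policy that uses $e(t)$ and the last $N$ actions and acknowledgments is a $(1,N)$-scheduler. A policy that stops updating its belief $N$ slots after an attempt is a $(2,N)$-scheduler.

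\emph{Notation}: $C$ is an absolute constant that may change from line to line, and $\eta,\eta_0,\eta_1,\dots$ are positive absolute constants. We write $Pg(e):=\bE g(ae+w)$ with $w\sim\mathcal N(0,1)$; the operator $P$ always acts on the error variable. We write $e_t$ for the Markov chain with kernel $P$, which describes the error when no packet is delivered. Discounted terms at an infinite stopping time are zero.

\section{POMDP Formulation}
This section prepares the upper bound, and Assumption~\ref{as:1} holds throughout. Replacing $e(t)$ by $(-1)^te(t)$ changes the sign of $a$, and our scheduler will use only $|e(t)|$. We may therefore take $a\ge0$. We also take $\rho>0$, since for $\rho=0$ the belief is constant and one state suffices.

\subsection{The Optimality Equation}
Let $b(t)$ be the probability that $c(t)=1$ given the sensor's history. It equals $p_{11}$ after a success and $p_{01}$ after a failure. A silent slot maps $b$ to $\cT(b):=\pi+\rho(b-\pi)$. Define
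\[
K:=\beta PV(0,p_{11}),\qquad \Delta(e):=\beta PV(e,p_{01})-K,\qquad Q(e,b):=e^2+\lambda+K+(1-b)\Delta(e).
\]
By \cite[Proposition 3.1]{DS}, value iteration from zero converges to $V$, and
\begin{equation}\label{eq:bellman}
V(e,b)=\min\bigl\{e^2+\beta PV(e,\cT(b)),\;Q(e,b)\bigr\}.
\end{equation}
The function $V$ is even in $e$, non-decreasing in $|e|$, and non-increasing and concave in $b$ \cite[Proposition 3.2 and Section IV]{DS}. Indeed, one step of value iteration preserves these properties. In particular $\Delta\ge0$. Comparison with the silent policy shows that $V$ has at most quadratic growth. Iterating~\eqref{eq:bellman} up to the first attempt gives
\begin{equation}\label{eq:stop}
V(x,b)=\min_\tau\bE\Bigl[\sum_{t<\tau}\beta^te_t^2+\beta^\tau Q\bigl(e_\tau,\pi+(b-\pi)\rho^\tau\bigr)\Bigr],\qquad e_0=x,
\end{equation}
where $\tau\ge0$ ranges over the stopping times of $\{e_t\}$.

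We will use the scales
\[
\gamma:=\beta\rho,\quad H:=\frac1{1-\gamma},\quad \alpha:=1-a^2,\quad \sigma^2:=\frac1{1-\gamma a^2},\quad \ell:=\frac1{1-\beta a^2(1-p_{01})}.
\]
With the convention $1/0=\infty$, they satisfy
\begin{equation}\label{eq:scales}
1\le\sigma^2\le\min\{H,\ell,1/\alpha\},\qquad \kappa H\le1 .
\end{equation}
Define also
\[
\Lambda(e):=\min\Bigl\{\kappa\lambda+\ell+e^2,\ \frac{1+e^2/\sigma^2}{\alpha}\Bigr\},\qquad \zeta(e):=\alpha\sigma|e|,\qquad \hL:=(1+\zeta)^4\Lambda .
\]
We bound $\Lambda$ by the first entry of the minimum, and $\zeta^4\Lambda$ by using the second. By~\eqref{eq:scales}, $\zeta^4\Lambda\le\alpha e^4+\alpha^2e^6$, and hence
\begin{equation}\label{eq:hatbound}
\hL(e)\le C(\kappa\lambda+\ell+e^2+\alpha^2e^6).
\end{equation}
The next lemma, proved in Appendix~\ref{app:A}, controls the effect of an error in the belief during one slot.

\begin{lemma}\label{lem:gamma}
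The function $\Gamma:=\Delta-\gamma P\Delta$ satisfies $\pi|\Gamma|\le C\Lambda$.
\end{lemma}

\subsection{Replacing the Belief by a Random Clock}
We replace $\rho^t$ in~\eqref{eq:stop} by an unbiased estimate with finitely many values. Fix an integer $r\ge2$. For $-r\le k\le r$ put
\[
n_k:=2^{r+6-|k|},\qquad \delta_k:=2^{-r-1}\min\{8^k,2^k\}.
\]
Then $\delta_k\le1/2$ and $n_k\delta_k=32\min\{16^k,1\}$. Let $\is:=\sum_kn_k<3\cdot2^{r+6}$.

\begin{definition}[Clock]
Divide the phases $0,\dots,\is-1$ into consecutive blocks $k=-r,\dots,r$ of sizes $n_k$. For $i$ in block $k$, let
\[
q_i:=\begin{cases}1/(H\delta_k)&\text{if }H\delta_k\ge2\quad\text{(a \emph{random} phase)},\\ 1&\text{otherwise.}\end{cases}
\]
Let $q_{\is}:=\kappa$ and $q_{\is+1}:=0$. The clock $I_t$ starts at $0$ and is independent of the source and the channel. In each slot it moves from $i$ to $i+1$ with probability $q_i$, and otherwise stays at $i$. Its reading is $Y_t:=y_{I_t}$, where $y_0:=1$ and $y_{i+1}:=y_i(1-\kappa/q_i)$ for $i\le\is$.
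\end{definition}

Note that $y_{\is+1}=0$ and $\bE[Y_{t+1}\mid I_t]=\rho Y_t$. Hence $\bE Y_t=\rho^t$.

For $b\in\{p_{01},p_{11}\}$, the \emph{surrogate problem} is~\eqref{eq:stop} with $Y_\tau$ in place of $\rho^\tau$, minimized over the stopping times of $(e_t,I_t)$. Its Bellman operator is a contraction in the supremum norm with weight $A+e^2$, for large $A$. So it has an optimal rule of the form
\begin{equation}\label{eq:tau}
\tau=\min\{t\ge0:e_t\notin\cC_{I_t}\},
\end{equation}
where the $\cC_i$ are symmetric Borel sets that depend on $b$.

\begin{definition}[Clock scheduler]
The scheduler $\phi_r$ stores the outcome of the last attempt and the phase of the clock. It attempts according to the corresponding rule~\eqref{eq:tau}. In the slot after an attempt the phase is $0$. At time $0$ the phase is $\is+1$ and the stored outcome is arbitrary.
\end{definition}

This scheduler has $2(\is+2)\le C2^r$ states. Its analysis rests on the following cancellation, proved in Appendix~\ref{app:B}. No optimality or threshold structure is assumed for the sets $\cC_i$.

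\begin{proposition}\label{prop:clock}
Let $\tau$ be given by~\eqref{eq:tau} for arbitrary Borel sets $\cC_i$, and let $\psi$ be Borel with $|\psi|\le\Lambda$. For every starting point $e_0$,
\[
\Bigl|\bE\sum_{t<\tau}\beta^t(\rho^t-Y_t)\psi(e_t)\Bigr|\le C2^{-r}\,\bE\sum_{t<\tau}\gamma^t\hL(e_t).
\]
\end{proposition}

\section{Memory Requirements of Near-Optimal Policies}
We begin with the lower bound. The following lemma says that observing a random walk does not allow a small automaton to keep accurate time. It is proved in Appendix~\ref{app:C}.

\begin{lemma}\label{lem:timer}
There is $\eta_0>0$ with the following property. Let $(e_t,s_t)$ be a time-homogeneous Markov chain on $\bR\times\{1,\dots,m\}$ such that $e_{t+1}-e_t$ is $\mathcal N(0,1)$ given the past. Let $\tau\ge0$ be the hitting time of a Borel set, and let $\rho=2^{-1/n}$ with $n\ge m/\eta_0$. Then, for every initial state and every $\omega\in[1/2,3/4]$,
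\[
\bE(\rho^\tau-\omega)^2\ge\eta_0/m .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
There is $\eta>0$ with the following property. Let $m\ge1$, $N\ge0$ and $n\ge\max\{m/\eta,\,2N+2\}$ be integers. Consider the instance with initial error $e$ and
\[
a=1,\qquad \beta=\rho=2^{-1/n},\qquad p_{01}=\frac{1-\rho}2,\qquad p_{11}=\frac{1+\rho}2,\qquad \lambda=\frac{\rho e^2}{9(1-\rho)} .
\]
If $e$ is sufficiently large in terms of $m$ and $n$, then every $(m,N)$-scheduler $\phi$ satisfies
\[
V(e,\tfrac12;\phi)\ge\Bigl(1+\frac\eta m\Bigr)V(e,\tfrac12).
\]
\end{theorem}

\begin{IEEEproof}
We reduce the problem to an inspection problem of the kind studied in~\cite{BHP}. The parameters are chosen so that its loss is an exact square. Let $A:=\rho e^2/(1-\rho)\ge e^2$, so that $\lambda=A/9$.

\textbf{Step I:} Freezing the error. Let $S$ be the time of the first success, and define the \emph{frozen cost}
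\[
\frac1A\Bigl(\sum_{t=1}^{S}\rho^te^2+\lambda\sum_{t=0}^S\rho^tu(t)\Bigr).
\]
Only the cost is modified; the scheduler still observes the true error. For $t\le S$ we have $e(t)=e+\sum_{l<t}w(l)$. Hence, if $F(\phi)$ denotes the expected frozen cost,
\begin{equation}\label{eq:frozen}
V(e,\tfrac12;\phi)\ge e^2+AF(\phi)-2|e|\sum_t\rho^t\sqrt t .
\end{equation}

\textbf{Step II:} The time between attempts. Suppose that an attempt fails at time $0$. Let $\tau\ge1$ be the time of the next attempt, and put $X:=\rho^\tau$. We claim that
\begin{equation}\label{eq:gap}
\bE(X-\tfrac12)^2\ge\eta_1/m,
\end{equation}
whatever the error and the memory are at time $1$.

Case i) $\tau\le N$: Here $X\ge2^{-1/2}$, so $(X-\frac12)^2\ge1/25$.

Case ii) $\tau>N$: Condition on the history at time $N+1$. From then until $\tau$, the pair $(s(t),u(t))$ takes at most $2m$ values. Together with $e(t)$ it forms a chain as in Lemma~\ref{lem:timer}. With $\omega:=\rho^{-N-1}/2\in[1/2,3/4]$, we have
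\[
(X-\tfrac12)^2=\rho^{2N+2}(\rho^{\tau-N-1}-\omega)^2 .
\]
Since $\rho^{2N+2}\ge1/2$, the conditional expectation is at least $\eta_0/(4m)$, provided that $\eta\le\eta_0/2$. This proves~\eqref{eq:gap}.

\textbf{Step III:} The cost after a failure. Let $F_0$ be the infimum, over the error and the memory at time $1$, of the expected frozen cost of the slots $t\ge1$ after a failure at time $0$. Given $\tau$, the next attempt fails with probability $(1+X)/2$. Therefore
\begin{align*}
F_0&\ge\inf\bE\Bigl[1-X+\frac X9+\frac{X(1+X)}2F_0\Bigr]\\
&=\inf\bE\Bigl[\frac89+\frac49\Bigl(X-\frac12\Bigr)^2+\frac{X(1+X)}2\Bigl(F_0-\frac89\Bigr)\Bigr].
\end{align*}
Since $X(1+X)/2\le\rho<1$, this rules out $F_0<8/9$. Then~\eqref{eq:gap} gives $F_0\ge\frac89+\frac{4\eta_1}{9m}$. The very first attempt, at a time $\tau_0\ge0$, fails with probability $1/2$. Hence
\[
F(\phi)\ge\bE\Bigl[1-\rho^{\tau_0}+\rho^{\tau_0}\Bigl(\frac19+\frac{F_0}2\Bigr)\Bigr]\ge\min\Bigl\{1,\frac19+\frac{F_0}2\Bigr\}\ge\frac59+\frac{\eta_2}m .
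\]

\textbf{Step IV:} A better policy. Attempt at the times $0,n,2n,\dots$ until the first success, and stay silent afterwards. Then $X=1/2$, and the recursion of Step III holds with equality. The expected frozen cost is thus $8/9$ after a failure and $5/9$ in total. The actions are independent of the noise, so $\bE e(t)^2\le e^2\bP(t\le S)+t$. It follows that
\[
V(e,\tfrac12)\le e^2+\tfrac59A+\sum_t\rho^tt .
\]
Compare this with~\eqref{eq:frozen}. Both remainder terms are $o(A)$ as $e\to\infty$, uniformly in $\phi$. Since $e^2\le A$, the theorem follows.
\end{IEEEproof}

Taking $m=2$, we see that once $n\ge2/\eta$, every truncation of depth $N\le n/2-1$ loses the fixed factor $1+\eta/2$. The coherence time of this channel is of order $n$.

We now show that the clock scheduler matches the lower bound on every channel that satisfies our assumptions.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{as:1} hold, and let $\eps\in(0,1]$. Then there is a scheduler $\phi$ with at most $C/\eps$ states such that
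\[
V(e,\pi;\phi)\le(1+\eps)V(e,\pi)\qquad\text{whenever }(1-a^2)e^2\le1 .
\]
\end{theorem}

\begin{IEEEproof}
Let $J:=V(e,\pi;\phi_r)$. We will prove that
\begin{equation}\label{eq:goal}
J-V(e,\pi)\le C2^{-r}J .
\end{equation}
The theorem follows by taking the smallest $r\ge2$ with $C2^{-r}\le\eps/2$. Under any policy, the moments of $e(t)$ grow at most polynomially in $t$. Thus all discounted sums below converge absolutely.

\textbf{Step I:} The loss in one epoch. An \emph{epoch} starts at time $0$ or just after an attempt, and ends with the next attempt. Consider an epoch that starts from $(x,b)$ with $b\in\{p_{01},p_{11}\}$. Let $J_\tau$ be the expectation in~\eqref{eq:stop} for the rule~\eqref{eq:tau}, and let $\tilde J_\tau$ be its surrogate cost.

The minimizer in~\eqref{eq:stop} is independent of the clock, and $Q$ is affine in the belief. Its surrogate cost is therefore $V(x,b)$, which gives $\tilde J_\tau\le V(x,b)$. Hence
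\begin{align*}
J_\tau-V(x,b)\le J_\tau-\tilde J_\tau&=(b-\pi)\,\bE\bigl[\beta^\tau(Y_\tau-\rho^\tau)\Delta(e_\tau)\bigr]\\
&=(b-\pi)\,\bE\sum_{t<\tau}\beta^t(\rho^t-Y_t)\Gamma(e_t).
\end{align*}
The last equality holds because $\beta^t(Y_t-\rho^t)\Delta(e_t)$ starts at zero and has conditional increments $\beta^t(\rho^t-Y_t)\Gamma(e_t)$. In the first epoch the true and surrogate beliefs both equal $\pi$, so there is no loss.

The quantity $Q$ is the cost of the attempt slot plus the expected discounted value of $V$ at the start of the next epoch. So the discounted losses of the epochs telescope to $J-V(e,\pi)$. Within an epoch, $|b(t)-\pi|$ decays by the factor $\rho$ in each slot. Lemma~\ref{lem:gamma}, Proposition~\ref{prop:clock} and~\eqref{eq:hatbound} now give
\begin{equation}\label{eq:charge}
J-V(e,\pi)\le C2^{-r}\,\bE\sum_{t\ge1}\beta^t\frac{|b(t)-\pi|}{\pi}\bigl(\kappa\lambda+\ell+e(t)^2+\alpha^2e(t)^6\bigr).
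\end{equation}
It remains to bound this expectation by $CJ$.

\textbf{Step II:} The terms $\kappa\lambda$ and $\ell$. Since $\bE b(t)=\pi$, we have $\bE|b(t)-\pi|=2\bE(\pi-b(t))^+$. Moreover,
\[
(\pi-b(t))^+\le\pi\sum_{l<t}\rho^{t-l}u(l),\qquad (\pi-b(t))^+\le\pi(1-b(t)).
\]
By the first inequality, the term $\kappa\lambda$ contributes at most $2\lambda\bE\sum_l\beta^lu(l)\le2J$. By the second, the term $\ell$ contributes at most $2(1-\pi)\ell\beta/(1-\beta)$.

Now condition on the channel path. The noise variables since the last good slot enter $e(t)$ whatever the scheduler does, and they are independent of the rest of $e(t)$. Hence
\[
\bE e(t)^2\ge\sum_{j<t}a^{2j}\,\bP\bigl(c(l)=0\text{ for }t-j\le l<t\bigr)\ge(1-\pi)\sum_{j<t}\bigl(a^2(1-p_{01})\bigr)^j .
\]
Summing over $t$ gives $J\ge(1-\pi)\ell\beta/(1-\beta)$. So the term $\ell$ also contributes at most $2J$.

\textbf{Step III:} The error terms when $b(t)>\pi$. These slots belong to epochs that follow a success, and such an epoch starts with $e_0\sim\mathcal N(0,1)$. Put $M_k:=\bE\sum_{t\le\tau}\gamma^te_t^{2k}$. For $k=1,2,3$ we have $\bE(ax+w)^{2k}\le a^2x^{2k}+C(1+x^{2k-2})$, so
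\[
M_k\le\gamma a^2M_k+C(M_0+M_{k-1}).
\]
Thus $M_k\le C\sigma^{2k}M_0$, and~\eqref{eq:scales} gives $M_1+\alpha^2M_3\le C\ell M_0$. This part of~\eqref{eq:charge} is therefore at most $C$ times the contribution of $\ell$.

\textbf{Step IV:} The error terms when $b(t)\le\pi$. Here $|b(t)-\pi|/\pi\le1$. Put $S_k:=\bE\sum_{t\ge0}\beta^te(t)^{2k}$, so that $\beta/(1-\beta)\le S_1\le J$. It suffices to show that $\alpha^2S_3\le CS_1$ when $\alpha>0$.

Let $g(x):=((|x|-\alpha^{-1/2})^+)^6$. Then $g(e(0))=0$, $g(ax)\le a^2g(x)$, and $0\le g''(x)\le30x^4$. By Taylor's formula,
\[
\bE g(e(t+1))\le a^2\bE g(e(t))+C\bigl(1+\bE e(t)^4\bigr).
\]
Hence $\alpha\bE\sum_t\beta^tg(e(t))\le C(S_1+S_2)$. Since $\alpha^2x^6\le16x^2+64\alpha^2g(x)$, we obtain
\[
\alpha^2S_3\le CS_1+C\alpha S_2\le CS_1+C\sqrt{S_1\cdot\alpha^2S_3}.
\]
This implies $\alpha^2S_3\le CS_1$, and completes the proof of~\eqref{eq:goal}.
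\end{IEEEproof}

\begin{corollary}
Let $m^\star(\eps)$ be the least $m$ such that every instance satisfying Assumptions~\ref{as:1} and~\ref{as:2} admits an $m$-state scheduler whose cost is at most $1+\eps$ times the optimum. Then $\eta/\eps\le m^\star(\eps)\le C/\eps$ for all $\eps\in(0,1]$.
\end{corollary}
\begin{IEEEproof}
The instances of Theorem~\ref{thm:lower} satisfy both assumptions. Apply that theorem with $N=0$, and Theorem~\ref{thm:upper}.
\end{IEEEproof}

\section{Conclusion}
We studied how far the belief state of~\cite{DS} can be compressed. Under Assumptions~\ref{as:1} and~\ref{as:2}, a relative loss of $\eps$ requires $\Theta(1/\eps)$ memory states in the worst case. A randomized clock attains this order, whereas the depth of a truncation must in general grow with the coherence time. Several questions remain open. The upper bound does not cover the sources with $|a|>1$ that~\cite{DS} allows, or negatively correlated channels. The lower bound uses a large initial error, and we have not proved it for $e(0)=0$ or for the average cost. Finally, we have not tried to optimize the constants.

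\appendices
\section{Proof of Lemma~\ref{lem:gamma}}\label{app:A}
\begin{IEEEproof}
By~\eqref{eq:bellman}, $V(e,0)=e^2+K+\Delta(e)$ and $V(e,1)\ge e^2+K$. Monotonicity and concavity in the belief then show that $R:=V(\cdot,0)-V(\cdot,p_{01})$ satisfies $0\le R\le p_{01}\Delta\le\kappa\Delta$. Substituting $V(\cdot,p_{01})=V(\cdot,0)-R$ into the definition of $\Delta$ gives
\[
\Gamma(e)=\beta(a^2e^2+1)+\beta P(\kappa\Delta-R)(e)-(1-\beta)K .
\]
Hence
\begin{equation}\label{eq:Gam}
|\Gamma(e)|\le1+e^2+\kappa P\Delta(e)+(1-\beta)K .
\end{equation}
Note that $K$ is the optimal cost of the slots $t\ge1$ after a success at time $0$. Likewise, $K+\Delta(e)$ is this cost after a failure with error $e$.

\textbf{Step I:} The first entry of $\Lambda$. Attempt at the multiples of $n:=\lceil1/\kappa\rceil\le2/\kappa$. Given the past, each attempt succeeds with probability at least $\pi(1-\rho^n)\ge\pi/2$. So any $k$ consecutive slots after time $0$ contain no success with probability at most
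\[
(1-\pi/2)^{\lfloor k/n\rfloor}\le2(1-p_{01}/4)^k .
\]
Put $\vartheta:=\beta(1-p_{01}/4)$. Then $1-\vartheta\ge p_{01}/4$ and $1-\vartheta a^2\ge1/(4\ell)$. Using this policy forever gives
\[
(1-\beta)K\le\frac\lambda n+\frac2{1-\vartheta a^2}\le\kappa\lambda+8\ell .
\]
Using it until the first success, and acting optimally afterwards, gives
\[
\Delta(e)\le\frac{2\lambda}\pi+2\sum_{t\ge1}\vartheta^{t-1}\Bigl(e^2+\sum_{k<t}a^{2k}\Bigr)\le\frac{2\kappa\lambda+8e^2+32\ell}{\pi\kappa}.
\]
With~\eqref{eq:Gam}, we get $\pi|\Gamma(e)|\le C(\kappa\lambda+\ell+e^2)$.

\textbf{Step II:} The second entry, for $\alpha>0$. The silent policy gives $(1-\beta)K\le1/\alpha$. Since $1+\beta a^2/\alpha\le1/\alpha$, value iteration preserves the concavity of $V(e,b)-e^2/\alpha$ in $e$. Thus $\Delta(e)-e^2/\alpha$ is concave and even, and $\Delta(e)\le\Delta(0)+e^2/\alpha$.

Let $e_0=0$, and let $\tau\ge1$ be the optimal time of the next attempt after a success at time $0$. Use the same $\tau$ after a failure. The two beliefs at time $\tau$ differ by $\rho^\tau$, so
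\[
\Delta(0)\le\bE[\gamma^\tau\Delta(e_\tau)]\le\Delta(0)\bE\gamma^\tau+\bE[\gamma^\tau e_\tau^2]/\alpha .
\]
The process $\gamma^te_t^2-\sum_{l=1}^t\gamma^l$ is a supermartingale, so $\bE[\gamma^\tau e_\tau^2]\le H(1-\bE\gamma^\tau)$. Hence $\Delta(0)\le H/\alpha$. By~\eqref{eq:scales}, $\kappa\Delta(e)\le(1+e^2/\sigma^2)/\alpha$. Now~\eqref{eq:Gam} gives $|\Gamma(e)|\le C(1+e^2/\sigma^2)/\alpha$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:clock}}\label{app:B}
We first record some growth estimates. If $e_0=x$, then $e_t=a^tx+\sqrt{v_t}\,G_t$, where $v_t:=\sum_{k<t}a^{2k}$ and $G_t\sim\mathcal N(0,1)$. From $\sigma^{-2}=1/H+\gamma\alpha$, $\alpha v_t=1-a^{2t}$ and $ta^{2t}\le v_t\le t$, we get
\begin{equation}\label{eq:vt}
v_t\le\sigma^2(1+t/H),\qquad 1-a^t\le\alpha v_t,\qquad 1/v_t\le\alpha+1/t .
\end{equation}
Let $d\ge0$ and $|e|\le|x|+\sigma d$. Then~\eqref{eq:scales} gives
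\begin{equation}\label{eq:temper}
\Lambda(e)\le(1+d)^2\Lambda(x),\qquad \hL(e)\le(1+d)^6\hL(x).
\end{equation}
Consequently, with $d_t:=|e_t-x|/\sigma$,
\begin{gather}
d_t\le(1+t/H)(\zeta(x)+|G_t|),\qquad \Lambda(e_t)\le(1+t/H)(1+|G_t|)^2\Lambda(x),\label{eq:mom}\\
\gamma^tP^t\Lambda\le C\gamma^{t/2}\Lambda,\qquad \gamma^tP^t\hL\le C\gamma^{t/2}\hL .\label{eq:growth}
\end{gather}
Since $\psi=(\psi+2\Lambda)-2\Lambda$, we may assume that $1\le\Lambda\le\psi\le3\Lambda$.

We will compare clocks of different speeds. For $i\le\is$, put $q_i':=(q_i-\kappa)/\rho\le q_i$. Let $p$ be any point on the segment from $q'$ to $q$, write $\bar p_i:=1-p_i$, and let $\bE^p$ refer to the clock with advance probabilities $p_i$. These probabilities are constant on each block. In block $k$,
\begin{equation}\label{eq:rates}
\frac1H\le p_i\le\frac2{H\delta_k},\qquad \frac{q_i-q_i'}{p_i}\le2\delta_k .
\end{equation}
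Indeed, a phase that is not random has $q_i=q_i'=1$ and $H\delta_k<2$. A random phase has $\kappa/q_i\le\delta_k\le1/2$, so $(1-\delta_k)q_i\le p_i\le q_i\le1/2$.

Let $T_i$ be the time at which the clock enters phase $i$, and let $\tau':=\min\{\tau,T_{\is}\}$. Let $j_k$ be the first phase of block $k$, with $j_{r+1}:=\is$. For $i\le\is$, define a function $h_i$ and measures $f_i,\nu_i$ by
\begin{gather*}
h_i(e):=\bE^p\Bigl[\sum_{t<\tau'}\gamma^t\psi(e_t)\Bigm|e_0=e,\,I_0=i\Bigr],\\
\ip{f_i}{g}:=\bE^p\sum_{t<\tau'}\gamma^tg(e_t)\mathbf 1\{I_t=i\},\qquad \ip{\nu_i}{g}:=\bE^p\bigl[\gamma^{T_i}g(e_{T_i})\mathbf 1\{T_i\le\tau\}\bigr].
\end{gather*}
Then $h_{\is}=0$, and $h_i\le CH\Lambda$ by~\eqref{eq:growth}. For $i<\is$,
\begin{equation}\label{eq:h}
h_i=\mathbf 1_{\cC_i}\bigl[\psi+\gamma P(\bar p_ih_i+p_ih_{i+1})\bigr].
\end{equation}
Finally, define
\begin{equation}\label{eq:D}
D_i:=p_i\gamma\ip{f_i}{P(h_{i+1}-h_i)}=\ip{f_i}{h_i-\gamma Ph_i-\psi}.
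\end{equation}

The next lemma is the central estimate. It bounds a bilinear Dirichlet form by entropies computed forwards and backwards in time. The two ingredients are in the spirit of~\cite{CD} and~\cite{Follmer}, respectively, but we use no result from those works.

\begin{lemma}\label{lem:ent}
Let $-r<k\le r$, and define $f_i$ and $D_i$ for the chain started from $e_0=x$, $I_0=j_{k-1}$. Then
\[
\sum_{j_k\le i<\is}\bar p_i|D_i|\le C(1+|k|)\sqrt{h_{j_{k-1}}(x)\,H\hL(x)} .
\]
\end{lemma}

\begin{IEEEproof}
Write $j:=j_k$, $S:=T_j$ and $\xi_t:=(e_t,I_t)$. Sums over $i$ run over $j\le i<\is$. Put $U(e):=\alpha e^2/2$ and $\mu(de):=\exp(-U(e))\,de$. The measure $\Pi(de,de'):=\mu(de)P(e,de')$ is symmetric. For $i\ge j-1$ we identify $f_i$ with its $\mu$-density, and set $g_i:=p_if_i$. By the symmetry of $\Pi$,
\begin{equation}\label{eq:g}
g_i=\mathbf 1_{\cC_i}\,\gamma P(\bar p_ig_i+p_ig_{i-1}),\qquad j\le i<\is .
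\end{equation}
Let $\tilde g_i:=g_i\exp(-U)$ be the corresponding Lebesgue density. We write $h(e,i)$ for $h_i(e)$, and similarly for $g$ and $\tilde g$. Define
\[
\bW[X_t]:=\bE^p\sum_{S\le t<\tau'}\gamma^t\psi(e_t)X_t,\qquad Z:=\bW[1]=\sum_i\ip{f_i}\psi,\qquad B:=H\Lambda(x).
\]
Then $Z\le h_{j_{k-1}}(x)\le CB$. Let
\[
\mathcal A:=\bW\Bigl[\log\frac{h(\xi_t)}{h(\xi_S)}\Bigr],\qquad \mathcal B:=\bW\Bigl[\log\frac{g(\xi_{S-1})}{g(\xi_t)}\Bigr].
\]
We have $1\le h_i\le CH\Lambda$ on $\cC_i$, and each $\tilde g_i$ is bounded and has all moments. Hence the logarithmic integrals below converge absolutely.

\textbf{Step I:} We show that $\sum_i\bar p_i|D_i|\le\mathcal A+\mathcal B+2Z$. We will use the inequality
\begin{equation}\label{eq:kl}
y\log(y/z)\ge y-z+(\sqrt y-\sqrt z)^2,\qquad y\ge0,\ z>0 .
\end{equation}
Telescoping the logarithm in $\mathcal A$ and applying the Markov property gives
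\[
\mathcal A=\bE^p\sum_{S\le l<\tau'}\gamma^{l+1}h(\xi_{l+1})\log\frac{h(\xi_{l+1})}{h(\xi_l)} .
\]
Apply~\eqref{eq:kl}, and keep the square only for transitions in which the clock does not move. By~\eqref{eq:h},
\[
\mathcal A\ge\sum_i\bigl[(1-\gamma)\ip{f_i}{h_i}+\gamma\bar p_iA_i\bigr]-Z,\qquad A_i:=\iint f_i(e)\bigl(\sqrt{h_i(e')}-\sqrt{h_i(e)}\bigr)^2d\Pi .
\]
Next, telescope the logarithm in $\mathcal B$, and group the transitions by the state $(e',i)$ at which they arrive. This gives
\[
\mathcal B=\sum_i\frac\gamma{p_i}\iint h_i(e')\Bigl[\bar p_ig_i(e)\log\frac{g_i(e)}{g_i(e')}+p_ig_{i-1}(e)\log\frac{g_{i-1}(e)}{g_i(e')}\Bigr]d\Pi .
\]
Apply~\eqref{eq:kl} again. By~\eqref{eq:g}, the linear terms add up to $(1-\gamma)\sum_i\ip{f_i}{h_i}\ge0$. Hence
\[
\mathcal B\ge\sum_i\gamma\bar p_iB_i,\qquad B_i:=\iint h_i(e')\bigl(\sqrt{f_i(e)}-\sqrt{f_i(e')}\bigr)^2d\Pi .
\]
For non-negative numbers $f,f',h,h'$, the arithmetic-geometric mean inequality gives
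\[
|f-f'|\,|h-h'|\le(f+f')(\sqrt h-\sqrt{h'})^2+(h+h')(\sqrt f-\sqrt{f'})^2 .
\]
Since $\Pi$ is symmetric, it follows that
\[
|\ip{f_i}{h_i-Ph_i}|=\frac12\Bigl|\iint\bigl(f_i(e)-f_i(e')\bigr)\bigl(h_i(e)-h_i(e')\bigr)d\Pi\Bigr|\le A_i+B_i .
\]
The claim follows, because $D_i=\gamma\ip{f_i}{h_i-Ph_i}+(1-\gamma)\ip{f_i}{h_i}-\ip{f_i}\psi$.

\textbf{Step II:} We bound $\mathcal A+\mathcal B$. Write $\zeta:=\zeta(x)$, and put
\[
\theta_i:=\sum_{l=j}^i\frac1{p_l},\qquad F(e,i):=\Bigl(1+\frac{|e-x|}\sigma\Bigr)^{-4}\Bigl(1+\frac{\theta_i}H\Bigr)^{-2}.
\]
Then
\begin{align*}
\mathcal A+\mathcal B={}&\bW\Bigl[\log\frac{h(\xi_t)}B+\log\frac B{h(\xi_S)}+\log\frac{F(\xi_t)}{\sigma\tilde g(\xi_t)}+2\log\Bigl(1+\frac{\theta_{I_t}}H\Bigr)\Bigr]\\
&+\bW\bigl[\log\bigl(\sigma\tilde g(\xi_{S-1})\bigr)\bigr]+\bW\bigl[4\log(1+d_t)+U(e_{S-1})-U(e_t)\bigr].
\end{align*}
We treat the three brackets in turn.

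Since $\log X\le\sqrt X$, we have $\bW[\log X]\le\sqrt{Z\,\bW[X]}$. The first bracket is therefore at most $C\sqrt{ZB}$, by the following four estimates.
\begin{enumerate}
\item From $h\le CH\Lambda$ and~\eqref{eq:mom}, $\bW[h(\xi_t)/B]\le CB$.
\item By the Markov property at $S$, $\bW[B/h(\xi_S)]\le B$.
\item By~\eqref{eq:temper}, and by comparing a sum with an integral,
\[
\bW\Bigl[\frac{F(\xi_t)}{\sigma\tilde g(\xi_t)}\Bigr]\le\sum_i\frac1{p_i}\int\psi(e)F(e,i)\frac{de}\sigma\le C\Lambda(x)\sum_i\frac1{p_i}\Bigl(1+\frac{\theta_i}H\Bigr)^{-2}\le CB .
\]
\item The sum of $1/p_l$ over the completed phases has expected increment at most $1$ per slot, and the current phase adds at most $H$. So $\bE^p[\theta_{I_t}\mathbf 1\{j\le I_t<\is\}]\le t+H$. The clock is independent of $\{e_t\}$, so~\eqref{eq:growth} gives $\bW[1+\theta_{I_t}/H]\le CB$.
\end{enumerate}

For the second bracket, drop the discount and the stopping to get $\tilde g_{j-1}\le\bE^p[v_{S-1}^{-1/2}]$. The time $S$ is a sum of $n_{k-1}\ge2$ independent geometric variables with parameter $p_{j-1}$. Hence $\bE^p[1/(S-1)]=p_{j-1}/(n_{k-1}-1)$. By~\eqref{eq:scales}, \eqref{eq:vt} and~\eqref{eq:rates},
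\[
(\sigma\tilde g_{j-1})^2\le1+\frac4{n_{k-1}\delta_{k-1}}\le C\,16^{|k|}.
\]
So the second bracket is at most $C(1+|k|)Z$.

For the third bracket, note that $|U(e_l)-U(x)|\le\zeta d_l+d_l^2$. The integrand is thus at most $CX_t$, where $X_t:=(1+\zeta+d_t+d_{S-1})^2$. Condition on the clock, and apply~\eqref{eq:mom} at the times $t$ and $S-1<t$. This gives $\bW[X_t^2]\le CB(1+\zeta)^4$, and hence $\bW[X_t]\le C(1+\zeta)^2\sqrt{ZB}$.

The lemma follows from $Z\le C\sqrt{ZB}$, $Z\le h_{j_{k-1}}(x)$ and $B(1+\zeta)^4=H\hL(x)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:clock}]
The chain now starts in phase $0$. Put $M:=\bE^q\sum_{t<\tau}\gamma^t\hL(e_t)$ and $\cZ(p):=h_0(e_0)$.

\textbf{Step I:} For every $p$ on the segment,
\begin{equation}\label{eq:M}
\sum_{i<\is}\ip{f_i}{\hL}\le CM,\qquad\text{and hence}\qquad\cZ(p)\le CM .
\end{equation}
If $H<4$, no phase is random and this is immediate. Otherwise, note that $p_i\le q_i$ and $\bar p_i\le(1-q_i)/\rho$. Up to any time $t\le H$, the likelihood ratio of the $p$-clock to the $q$-clock is therefore at most $\gamma^{-H}\le4$. This bounds the terms with $t<\lceil H\rceil$. By~\eqref{eq:growth}, the term at time $t+l\lceil H\rceil$ is at most $C\exp(-l/2)$ times the term at time $t$. Summing over $l$ proves~\eqref{eq:M}.

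\textbf{Step II:} For $-r<k\le r+1$,
\begin{equation}\label{eq:entry}
H\ip{\nu_{j_k}}{\hL}\le CM\omega_k,\qquad \omega_k:=\begin{cases}16^{|k|},&k\le0,\\8^{-k},&k>0.\end{cases}
\end{equation}
To see this, let $i$ belong to block $k':=\min\{k-1,0\}$. Condition on the last slot spent in phase $i$, and ignore any later stopping. By~\eqref{eq:growth},
\[
\ip{\nu_{j_k}}{\hL}\le Cp_i\ip{f_i}{\hL}\,\bE^p\gamma^{(T_{j_k}-T_{i+1})/2}.
\]
Since $1-\sqrt\gamma\ge1/(2H)$, it follows from~\eqref{eq:rates} that the holding time $T$ of a phase in block $l$ satisfies $\bE^p\gamma^{T/2}\le(1+\delta_l/4)^{-1}$. So each of the blocks $1,\dots,k-1$ contributes a factor of at most $(1+n_l\delta_l/4)^{-1}<1/8$. Now average over the $n_{k'}$ choices of $i$, and use $Hp_i\le2/\delta_{k'}$ and~\eqref{eq:M}. This gives~\eqref{eq:entry}.

\textbf{Step III:} A change of measure. The process $Y_t/\rho^t$ is the likelihood ratio of the $q'$-clock to the $q$-clock. Hence
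\[
\bE^q\sum_{t<\tau}\beta^t(\rho^t-Y_t)\psi(e_t)=\bE^q\sum_{t<\tau}\gamma^t\psi(e_t)-\bE^{q'}\sum_{t<\tau}\gamma^t\psi(e_t).
\]
In each sum on the right, the times $t\ge T_{\is}$ contribute at most $CH\ip{\nu_{\is}}\Lambda\le C8^{-r}M$. It remains to bound $|\cZ(q)-\cZ(q')|$. Differentiating the linear system~\eqref{eq:h} gives $p_i\,\partial\cZ/\partial p_i=D_i$. By the mean value theorem and~\eqref{eq:rates}, there is a point $p$ on the segment at which
\begin{equation}\label{eq:mvt}
|\cZ(q)-\cZ(q')|\le2\sum_{k=-r}^r\delta_k\sum_{\text{random $i$ in block }k}|D_i| .
\end{equation}

\textbf{Step IV:} The blocks $k\ge-r+2$. Integrate Lemma~\ref{lem:ent} over $x$ with respect to $\nu_{j_{k-1}}$. Random phases have $\bar p_i\ge1/2$, and $\ip{\nu_i}{h_i}\le\cZ(p)$ for every $i$. By the Cauchy-Schwarz inequality and~\eqref{eq:entry}, the inner sum in~\eqref{eq:mvt} is at most $C(1+|k|)M\sqrt{\omega_{k-1}}$. Since $\delta_k\sqrt{\omega_{k-1}}\le C2^{-r}2^{-|k|/2}$, these blocks contribute at most $C2^{-r}M$.

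\textbf{Step V:} The first two blocks. They contain $192$ phases, and have $\delta_k\le4\cdot16^{-r}$. For a random phase $i$ among them, \eqref{eq:h} and~\eqref{eq:D} give
\[
|D_i|\le\ip{\nu_{i+1}}{h_{i+1}}+2p_i\ip{f_i}{h_i}.
\]
By the Markov property, each of the first $R$ slots spent in phase $i$ contributes at most $\cZ(p)$ to $\ip{f_i}{h_i}$. The remaining slots contribute at most
\[
\bar p_i^{\,R}\ip{f_i}{\gamma^RP^Rh_i}\le CHM\exp(-p_iR).
\]
Take $R:=\lceil p_i^{-1}\log(p_iH)\rceil$. Since $1\le p_iH\le2^{4r+2}$, we obtain $|D_i|\le CrM$. These two blocks thus contribute at most $Cr16^{-r}M\le C2^{-r}M$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:timer}}\label{app:C}
\begin{IEEEproof}
The notation is local to this proof, and $P$ is the random walk kernel. Let $L:=n/\log2$, so that $\rho=\exp(-1/L)$. Let $\{\cF_t\}$ be the natural filtration. Define
\[
\chi(e,s):=\bE[\rho^\tau\mid e_0=e,\,s_0=s],\qquad X_t:=\chi(e_t,s_t).
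\]
For $t\le\tau$ we have $\rho^tX_t=\bE[\rho^\tau\mid\cF_t]$. So for $t<\tau$ we can write $X_{t+1}=X_t/\rho+\xi_t$, where $\bE[\xi_t\mid\cF_t]=0$, and
\[
v:=\operatorname{Var}(\rho^\tau)=\bE\sum_{t<\tau}\rho^{2t+2}\xi_t^2 .
\]
We may assume that $\bE(\rho^\tau-\omega)^2\le1/256$, and we will show that $v\ge\eta_0/m$. The idea is that $X_t$ has only $m$ possible values at each position of the walk, and a nearly deterministic process cannot remain in so thin a set. We prove this with a test function, in the manner of Krylov's occupation estimates~\cite{Krylov}.

\textbf{Step I:} The occupation is large. By our assumption, $\bE[\rho^\tau(1-\rho^\tau)]\ge\frac3{16}-\frac1{16}=\frac18$. Also,
\[
\bE\sum_{t<\tau}\rho^{2t}X_t=\frac{\bE[\rho^\tau(1-\rho^\tau)]}{1-\rho}.
\]
The Cauchy-Schwarz inequality and $1/(1-\rho)\ge L$ then give
\begin{equation}\label{eq:occ}
\bE\sum_{t<\tau}\rho^{3t}X_t^2\ge L/64 .
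\end{equation}

\textbf{Step II:} The test function. Fix an integer $\theta$ with $1\le\theta\le L/m$. Let $g_0(e,z)$ equal $1$ if $|z-L\log\chi(e,s)|\le2\theta$ for some $s$, and $0$ otherwise. For $i=1,2$, put
\[
g_i(e,z):=\frac1\theta\int_0^\theta g_{i-1}(e,z+y)\,dy .
\]
Then $g_2(e,L\log\chi(e,s))=1$ whenever $\chi(e,s)>0$. Moreover, $g_2(e,\cdot)$ vanishes outside $m$ intervals of length $6\theta$. Let $R_k:=\rho^kP^k$ for $k\ge0$, and $R_k:=0$ for $k<0$. Define
\begin{equation}\label{eq:Psi}
\Psi(e,z):=\sum_{k\ge0}R_kg_2(e,z+k)=g_2(e,z)+\rho P\Psi(e,z+1).
\end{equation}
Its derivatives in $z$, the second taken almost everywhere, are
\begin{align*}
\Psi_z&=\theta^{-1}\sum_k(R_{k-\theta}-R_k)g_1(e,z+k),\\
\Psi_{zz}&=\theta^{-2}\sum_k(R_{k-2\theta}-2R_{k-\theta}+R_k)g_0(e,z+k).
\end{align*}

For real $k>0$, let $r_k(y)$ be $\rho^k$ times the $\mathcal N(0,k)$ density. Direct differentiation gives $\|\partial_k^i\partial_y^jr_k\|_{L^1}\le Ck^{-i-j/2}$ for $i+j\le2$. Also, for $|g|\le1$ and integers $k\ge0$,
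\[
|R_kg(e+w)-R_kg(e)|\le C\rho^k(1+|w|)/\sqrt{k+1}.
\]
Splitting the sums at $k=3\theta$, we obtain
\begin{gather*}
|\Psi_z|\le\frac{CL}\theta,\qquad |\Psi_{zz}|\le\frac C{\theta^2}\Bigl(\theta+\sum_{k\ge3\theta}\frac{\theta^2}{k^2}\Bigr)\le\frac C\theta,\\
|\Psi(e+w,z)-\Psi(e,z)|\le C\sqrt L\,(1+|w|),\\
|\Psi_z(e+w,z)-\Psi_z(e,z)|\le\frac{C(1+|w|)}\theta\Bigl(\sqrt\theta+\sum_{k\ge3\theta}\frac\theta{k^{3/2}}\Bigr)\le\frac{C(1+|w|)}{\sqrt\theta}.
\end{gather*}

We next show that $\Psi$ is small. Put $k_0:=7m\theta$. For each $y$, at most $k_0$ integers $k$ satisfy $g_2(e+y,z+k)\ne0$. For $k>k_0$ we have $r_k(y)\le k_0^{-1/2}\exp(-|y|\sqrt{2/L})$. Bounding each term with $k\le k_0$ by $1$, we get
\begin{equation}\label{eq:small}
0\le\Psi\le k_0+1+\sqrt{2k_0L}\le C\sqrt{m\theta L}.
\end{equation}

Now let $\Phi(e,x):=x^2\Psi(e,L\log x)$ for $x>0$, and $\Phi(e,0):=0$. Then $\Phi_x=x(2\Psi+L\Psi_z)$ and $\Phi_{xx}=2\Psi+3L\Psi_z+L^2\Psi_{zz}$. Hence, for $0\le x\le2$,
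\begin{equation}\label{eq:Phi}
|\Phi_{xx}|\le\frac{CL^2}\theta\ \text{ a.e.},\qquad |\Phi_x(e+w,x)-\Phi_x(e,x)|\le\frac{CL(1+|w|)}{\sqrt\theta}.
\end{equation}

\textbf{Step III:} Comparison. On $\{t<\tau\}$, equation~\eqref{eq:Psi} gives
\[
\Phi(e_t,X_t)=X_t^2+\rho^3\bE\bigl[\Phi(e_{t+1},X_t/\rho)\mid\cF_t\bigr].
\]
Expand $\Phi(e_{t+1},X_{t+1})$ in its second argument around $X_t/\rho$. In the linear term we may subtract $\xi_t\Phi_x(e_t,X_t/\rho)$, which has conditional mean zero. Write $\varsigma_t^2:=\bE[\xi_t^2\mid\cF_t]$. Then~\eqref{eq:Phi} yields
\[
X_t^2\le\Phi(e_t,X_t)-\rho^3\bE\bigl[\Phi(e_{t+1},X_{t+1})\mid\cF_t\bigr]+\frac{CL}{\sqrt\theta}\varsigma_t+\frac{CL^2}\theta\varsigma_t^2 .
\]
Multiply by $\rho^{3t}$, sum over $t<\tau$, and take expectations. The terms in $\Phi\ge0$ telescope to at most $\Phi(e_0,X_0)$. Moreover, $\bE\sum_{t<\tau}\rho^{3t}\varsigma_t^2\le Cv$ and $\bE\sum_{t<\tau}\rho^{3t}\varsigma_t\le C\sqrt{Lv}$. Using~\eqref{eq:occ} and~\eqref{eq:small}, and dividing by $L$, we obtain
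\[
\frac1{64}\le C\Bigl(\sqrt{\frac{m\theta}L}+\sqrt{\frac{Lv}\theta}+\frac{Lv}\theta\Bigr).
\]
Choose $\eta_3\le1$ with $C\sqrt{\eta_3}\le1/128$, and let $\theta:=\lfloor\eta_3L/m\rfloor$. If $\eta_0\le\eta_3$, then $\theta\ge1$ and $\theta\ge\eta_3L/(2m)$. The last display now forces $Lv/\theta\ge\eta_4$. Hence $\bE(\rho^\tau-\omega)^2\ge v\ge\eta_3\eta_4/(2m)$, which proves the lemma for a sufficiently small $\eta_0$.
\end{IEEEproof}

\end{document}
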